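\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\title{How much distortion does it take\\ to turn cause into effect?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Trace Method infers the direction of a high-dimensional linear relation
$Y=AX$, assuming that the covariance of the cause is oriented independently
of $A$. We ask how far this assumption can be relaxed. Both variables may be
distorted by linear maps that depend on the covariance, and the product of the
two condition numbers is at most $K$. Let $\varphi=\|A\|_F\|A^{-1}\|_F/n$. The
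Trace Method breaks down exactly at $K=\sqrt\varphi$, and a simple modification
works up to $K=\varphi$. Mechanisms built from the zeros of Hermite polynomials
show that no method can guarantee $\varphi^{1+\epsilon}$. For every mechanism,
we also determine the largest tolerable $\log K$ up to absolute constant
factors. It is only of second order in the anisotropy: if $A$ has condition
number $\kappa$, then $\log K=(\kappa-1)^2/\kappa$ suffices to make the two
causal directions exactly indistinguishable, in every dimension and with
unlimited data.
\end{abstract}

\section{Motivation}
\label{Mot}

A linear relation between two Gaussian vectors can be read in either direction,
and no conditional independence separates the two readings. Janzing, Hoyer and
Sch\"olkopf \cite{JHS} discovered that high dimension breaks the tie. Write
$\tau=\tr/n$. If the covariance matrix $C$ of the cause $X$ is oriented at
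random relative to the mechanism $Y=AX$, then
\[
\Delta(C,A):=\log\tau(ACA^T)-\log\tau(C)-\log\tau(AA^T)
\]
is close to zero. For invertible $A$, the corresponding expression in the wrong
direction is then close to $-2\log\varphi(A)$, where
\[
\varphi(A):=\sqrt{\tau(AA^T)\,\tau(A^{-1}A^{-T})}\ \geq 1
\]
is Turing's $N$-condition number \cite{Turing}. Their Trace Method selects the
direction with the smaller $|\Delta|$.

The method has since been extended to samples smaller than the dimension and to
the detection of confounders \cite{ZJZ}. Its concentration bounds have been
sharpened \cite{JHPW}, and it has been placed in information-geometric
\cite{IGCI} and group-theoretic \cite{Group} frameworks. The guarantees in this
line of work assume that the relevant orientations are chosen independently.
This fails when the data are preprocessed according to their own covariance,
when a sensor adjusts its gain, or when a mechanism has adapted slightly to its
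input. A large violation is certainly fatal, because a whitened effect looks
like a perfect cause. The question is what a small violation can do.

For other causal discovery methods, sensitivity to rescaling is well documented
\cite{Reisach,Seng}, and \cite{Loh} gives a sufficient condition under which
misspecified error variances are harmless. Downsampling and whitening have been
studied for the time series analogue of the trace condition \cite{SIC}. We know
of no earlier result on how much covariance-dependent distortion the model of
\cite{JHS} can withstand, and of no limit that applies to all inference rules.
This paper provides both.

An example shows that little distortion is needed. Let $W_0$ and $W_1$ be
independent standard $n\times n$ Wishart matrices with $n$ and $100n$ degrees of
freedom. Put $C_{XX}=W_0^{-1}$ and $A=W_1^{1/2}$, so that cause and mechanism
are independent. With $\Sigma=W_0+W_1$, suppose that we record $Y'=TY$ instead
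of $Y$, where $T=\Sigma^{1/2}W_1^{-1/2}$. Since $T^TT=\I+C_{YY}^{-1}$, this map
adds $\I$ to the covariance of $Y$, up to a rotation. Now
\[
X=\Sigma^{-1/2}Y'\qquad\text{and}\qquad
C_{Y'Y'}=\big(\Sigma^{-1/2}W_0\Sigma^{-1/2}\big)^{-1}.
\]
The last matrix has a rotation invariant distribution and, by a classical
property of Wishart matrices \cite{OR,GN}, it is independent of $\Sigma$. Thus
$Y'\to X$ satisfies the independence assumption exactly. For large $n$ the
condition number of $A$ is about $11/9$, while that of $T$ is at most
$\sqrt{1+4/81}+o(1)$. A mechanism with an anisotropy of $22\%$ has been reversed
by a distortion of less than $2.5\%$.

We show that this is no accident of Wishart matrices. For a mechanism with
condition number $\kappa$, put $\theta=(\kappa-1)^2/\kappa$. In high dimension,
the largest distortion $K^*$ that any rule can tolerate always satisfies
\begin{equation}\label{main}
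\max\Big\{\varphi,\ \sqrt{1+\theta/640}\Big\}\ \leq\ K^*\ \leq\
\min\big\{\kappa,\ e^{\theta}\big\}.
\end{equation}
Moreover, there are mechanisms for which $\log K^*/\log\varphi$ is arbitrarily
close to $1$. The gap found in \cite{JHS} is therefore more than a feature of
one statistic: on these mechanisms it measures the entire margin between cause
and effect. The Trace Method itself tolerates exactly $\sqrt\varphi$. Its
tolerance can be squared, and no higher power can be guaranteed.

Section~\ref{Iden} treats the rules based on traces and proves the
impossibility results. Section~\ref{Alg} gives an algorithm that is optimal up
to constants for every mechanism, followed by examples. Section~\ref{Gen}
extends the impossibility results to other priors.

\section{Identifiability results}
\label{Iden}

As in Theorem~2 of \cite{JHS} with equal dimensions, the relation is
deterministic and $A$ is an invertible $n\times n$ matrix, $n\geq2$. We write
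$\|B\|$ for the operator norm and $\kappa(B)=\|B\|\|B^{-1}\|$. A prior on
positive definite matrices is \emph{invariant} if it is preserved by
$C\mapsto UCU^T$ for all $U\in O(n)$. There are two hypotheses.
\begin{itemize}
\item \emph{Forward model}: $C_{XX}$ is drawn from an invariant prior,
$X\sim N(0,C_{XX})$, and $Y=AX$.
\item \emph{Backward model}: $C_{YY}$ is drawn from an invariant prior,
$Y\sim N(0,C_{YY})$, and $X=A^{-1}Y$.
\end{itemize}
A \emph{distortion of size $K$} is a pair $(S,T)$ of random invertible matrices
with $\kappa(S)\kappa(T)\leq K$. It may depend in any way on $A$ and on the
covariance that was drawn, and it is the same for all observations. An inference
rule is given the exact joint distribution of $X'=SX$ and $Y'=TY$, that is, the
pair
\[
C':=SC_{XX}S^T,\qquad A':=TAS^{-1}.
\]

Asymptotic statements refer to a sequence of mechanisms $A=A_n$ with
$\kappa(A_n)\to\kappa\in(1,\infty)$ and $\varphi(A_n)\to\varphi$. We put
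\[
d:=\log\kappa,\qquad \theta:=(\kappa-1)^2/\kappa=2(\cosh d-1).
\]
A rule \emph{tolerates} $K\geq1$ if it names the true direction with probability
tending to one, uniformly over both models, all invariant priors and all
distortions of size $K$. Let $K^*$ be the supremum of the values tolerated by
some rule. Rules may be randomized and may know $A$, although those we construct
do not need to know it.

We use two standard facts, see \cite[Theorem 5.17]{Meckes} and
\cite[Theorem II.13]{DS}.

\begin{Lemma}[concentration]\label{conc}${}$\\
(i) There is an absolute constant $c>0$ such that, if $U$ is Haar distributed on
$SO(n)$ and $f$ is $L$-Lipschitz in the Frobenius norm, then
\[
\Pr\big(|f(U)-\Exp f(U)|>t\big)\leq 2e^{-cnt^2/L^2}.
\]
(ii) With probability at least $1-2e^{-t^2/2}$, all singular values of an
$m\times k$ standard Gaussian matrix, $m\geq k$, lie between
$\sqrt m-\sqrt k-t$ and $\sqrt m+\sqrt k+t$.
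\end{Lemma}

The inverse of a covariance matrix with an invariant prior also has an invariant
prior, so it obeys a trace condition of its own. The quantity
\[
\Phi(C):=\tau(C)\,\tau(C^{-1})
\]
uses both conditions. Below, the Trace Method means Algorithm~1 of \cite{JHS}
with decision threshold zero.

\begin{Theorem}[the tolerance of the Trace Method can be squared]\label{trace}${}$\\
(a) The Trace Method tolerates every $K<\sqrt\varphi$ and no $K>\sqrt\varphi$.\\
(b) The rule that names as the cause the variable whose covariance has the
smaller $\Phi$ tolerates every $K<\varphi$.
\end{Theorem}

\noindent
Proof: Both rules treat the two variables symmetrically, so it suffices to
consider the forward model. Let $M$ be a fixed symmetric matrix and let $C$ have
an invariant prior. Given the eigenvalues of $C$, the ratio $\tau(MC)/\tau(C)$ is
distributed as a fixed convex combination of terms $\langle u_j,Mu_j\rangle$,
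where each $u_j$ is uniform on the sphere. Each term has mean $\tau(M)$ and, by
Lemma~\ref{conc}(i), variance $O(\|M\|^2/n)$. By convexity the same holds for
the ratio. Applying this to $(A^TA,C_{XX})$ and to $(A^{-1}A^{-T},C_{XX}^{-1})$
gives
\begin{equation}\label{two}
\frac{\tau(C_{YY})}{\tau(C_{XX})\tau(AA^T)}\to1,\qquad
\frac{\tau(C_{YY}^{-1})}{\tau(C_{XX}^{-1})\tau(A^{-1}A^{-T})}\to1
\end{equation}
in probability, uniformly over priors.

(b) By (\ref{two}), $\Phi(C_{YY})/\Phi(C_{XX})\to\varphi^2$. For invertible $B$,
the ratio $\Phi(BCB^T)/\Phi(C)$ lies between $\kappa(B)^{-2}$ and $\kappa(B)^2$.
Hence
\[
\Phi(C_{Y'Y'})/\Phi(C_{X'X'})\geq\varphi^2/K^2-o_P(1).
\]

(a) The two observed values of $\Delta$ add up to $-2\log\varphi(A')\leq0$, and
both vanish if $\varphi(A')=1$. So the forward value has the smaller modulus
exactly when it is the larger of the two, that is, when
\[
R':=\left(\frac{\tau(C_{Y'Y'})}{\tau(C_{X'X'})}\right)^2
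\frac{\tau(A'^{-1}A'^{-T})}{\tau(A'A'^T)}>1 .
\]
Let $R$ be this expression without distortion. By (\ref{two}), $R\to\varphi^2$.
Multiplying $S$ or $T$ by a scalar does not change $R'$, so assume
$\|S\|=\|T^{-1}\|=1$. Then the distortion does not decrease the first factor of
$R'$. It multiplies $\tau(AA^T)$ by at most $K^2$ and $\tau(A^{-1}A^{-T})$ by at
least $K^{-2}$. Thus $R'\geq R/K^4$, and $K<\sqrt\varphi$ is tolerated.

Conversely, take $C_{XX}=uu^T+n^{-2}\I$ with $u$ uniform on the sphere. Let
$S=\I$, and let $T$ multiply $Au$ by $1/K$ and fix its orthogonal complement.
This multiplies $\tau(C_{YY})$ by $K^{-2}+O(1/n)$, and both $\tau(AA^T)$ and
$\tau(A^{-1}A^{-T})$ by $1+O(1/n)$. Hence $R'\to\varphi^2/K^4$. For
$K>\sqrt\varphi$ the answer is wrong with probability tending to one. $\Box$

\medskip

To defeat all rules, it is not enough to match a few traces. The whole
distribution of $(C',A')$ must be the same in both models. We achieve this by
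applying the mechanism gradually, interleaved with small rotations that keep the
prior of the covariance unchanged. Rotations are not distortions, so we only pay
for their failure to commute with $A$, which is of second order. Transporting
measures by a flow with prescribed divergence is an idea of Moser \cite{Moser},
and our rotations resemble Brockett's double bracket flow \cite{Brockett}.

Rotating and rescaling $X$ and $Y$ preserves invariance of priors and sizes of
distortions. By the singular value decomposition we may therefore assume
\[
A=e^H,\qquad H=\diag(h_1,\dots,h_n),\qquad \tr H=0 .
\]
The measure $\iota(dC)=(\det C)^{-(n+1)/2}dC$ on positive definite matrices is
preserved by $C\mapsto BCB^T$ for every invertible $B$. Let $\mu=p\,\iota$ be an
invariant prior with a smooth positive density $p$. Define its \emph{score}
$\Xi(C)$ by
\begin{equation}\label{score}
\frac{d}{ds}\Big|_{s=0}\log p\big(e^{sZ}Ce^{sZ^T}\big)=-n\tr\big(Z\,\Xi(C)\big)
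\quad\text{for all $n\times n$ matrices $Z$.}
\end{equation}
The left side vanishes for antisymmetric $Z$, so $\Xi(C)$ is symmetric.
Invariance also gives $\Xi(UCU^T)=U\Xi(C)U^T$.

\begin{Lemma}[a flow that preserves the prior]\label{flow}${}$\\
Let the real numbers $w_{ij}=-w_{ji}$ satisfy
\begin{equation}\label{weights}
\frac1n\sum_{j=1}^n w_{ij}=h_i\qquad(i=1,\dots,n),
\end{equation}
and let $\Omega(C)$ be the antisymmetric matrix with entries
$-w_{ij}\Xi(C)_{ij}$. Then
\[
\dot G_t=\big(H+\Omega(C_t)\big)G_t,\qquad G_0=\I,\qquad C_t=G_tC_0G_t^T
\]
has a solution for all real $t$, and $C_0\mapsto C_t$ is a diffeomorphism that
preserves $\mu$.
\end{Lemma}

\noindent
Proof: The symmetric part of $H+\Omega$ is $H$. Hence the singular values of
$G_t$ lie between $e^{-|t|\|H\|}$ and $e^{|t|\|H\|}$. On bounded time intervals
$C_t$ thus stays in a compact set of positive definite matrices, and the
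solution exists for all $t$.

For a constant matrix $Z$, consider the vector field $F_Z(C)=ZC+CZ^T$. Its flow
preserves $\iota$. By (\ref{score}), its divergence with respect to $\mu$ is
therefore
\[
\dv_\mu F_Z=-n\tr(Z\Xi).
\]
With $J_{ij}=e_ie_j^T-e_je_i^T$, the curve $C_t$ follows the vector field
\[
F=F_H-\sum_{i<j}w_{ij}\,\Xi_{ij}\,F_{J_{ij}} .
\]
Each $F_{J_{ij}}$ has divergence zero. By equivariance, the derivative of $\Xi$
along $F_{J_{ij}}$ is $J_{ij}\Xi-\Xi J_{ij}$, whose $(i,j)$ entry is
$\Xi_{jj}-\Xi_{ii}$. The product rule and (\ref{weights}) give
\[
\dv_\mu F=-n\sum_i h_i\Xi_{ii}+\sum_{i<j}w_{ij}(\Xi_{ii}-\Xi_{jj})
=\sum_i\Xi_{ii}\Big(\sum_jw_{ij}-nh_i\Big)=0 .
\]
By Liouville's theorem, the flow of $F$ preserves $\mu$. $\Box$

\medskip

For a symmetric matrix $B$, let $\spr B$ be its largest minus its smallest
eigenvalue. This is a seminorm, and $\spr B\leq2\|B\|$. Let $L_s(B)$ be the
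symmetric matrix with entries
\[
L_s(B)_{ij}:=w_{ij}\sinh\big(s(h_i-h_j)\big)\,B_{ij}.
\]

\begin{Lemma}[reversal and its cost]\label{rev}${}$\\
In Lemma~\ref{flow}, let $C_0\sim\mu$ and put $P=A^{-1}G_1$ and $Q=G_1A^{-1}$.
The forward model with $C_{XX}=C_0$ and distortion $(\I,Q)$, and the backward
model with $C_{YY}=C_1$ and distortion $(P^{-1},\I)$, both have prior $\mu$ and
produce the same pair $(C',A')$. Moreover,
\begin{align*}
\log\kappa(P)&\leq\int_0^1\spr L_t\big(\Xi(C_t)\big)\,dt,\\
\log\kappa(Q)&\leq\int_0^1\spr L_{1-t}\big(\Xi(C_t)\big)\,dt .
\end{align*}
\end{Lemma}

\noindent
Proof: By Lemma~\ref{flow}, $C_1\sim\mu$, and $G_1$ is a function of either of
$C_0$ and $C_1$. In the forward model, $X'=X$ and $Y'=G_1X$. In the backward
model, $Y'=Y$, and $X'=G_1^{-1}Y$ has covariance $C_0$. Both give
$(C',A')=(C_0,G_1)$.

Put $P_t=e^{-tH}G_t$ and $Q_t=AP_tA^{-1}$. These paths lead from $\I$ to $P$ and
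to $Q$, and they satisfy
\[
\dot P_t=e^{-tH}\Omega(C_t)e^{tH}P_t,\qquad
\dot Q_t=e^{(1-t)H}\Omega(C_t)e^{-(1-t)H}Q_t .
\]
The symmetric part of $e^{sH}\Omega e^{-sH}$ has entries
$\sinh(s(h_i-h_j))\Omega_{ij}$, so it equals $-L_s(\Xi)$. Also $L_{-s}=-L_s$.
Finally, whenever $\dot B_t=Z_tB_t$, the derivative of $\log\|B_tv\|$ lies
between the extreme eigenvalues of the symmetric part of $Z_t$, for every
$v\neq0$. Integration gives both bounds. $\Box$

\medskip

We want a prior with a small score. Let $W_1,W_2$ be independent standard
Wishart matrices with $\nu\geq n$ degrees of freedom. The distribution $\mu_\nu$
of $W_2^{-1/2}W_1W_2^{-1/2}$ is the matrix $F$ distribution \cite[Ch.~5]{GN},
with density $p(C)\propto(\det C)^{\nu/2}\det(\I+C)^{-\nu}$ relative to $\iota$.
Inserting this in (\ref{score}) gives
\begin{equation}\label{Fscore}
\Xi(C)=\frac\nu n\,(C-\I)(C+\I)^{-1},\qquad\text{so}\qquad
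\|\Xi(C)\|\leq\frac\nu n .
\end{equation}

\begin{Theorem}[every mechanism can be reversed at second order]\label{all}${}$\\
Fix any $n\geq2$ and any invertible $A$, and let $\kappa=\kappa(A)$ and
$\theta=(\kappa-1)^2/\kappa$. There are a forward and a backward model, each
with a distortion of size $\min\{\kappa,e^\theta\}$ acting only on its effect,
in which $(C',A')$ has exactly the same distribution. Every rule therefore fails
with probability at least $1/2$ in one of them.
\end{Theorem}

\noindent
Proof: For size $\kappa$, give the cause the covariance $\I$ and let the
distortion undo the mechanism. Both models then yield $(C',A')=(\I,\I)$.

For size $e^\theta$, apply Lemma~\ref{rev} with the prior $\mu_n$ and the
weights $w_{ij}=h_i-h_j$. They satisfy (\ref{weights}) because $\tr H=0$. The
map $\ad(B):=HB-BH$ multiplies the $(i,j)$ entry of $B$ by $h_i-h_j$.
Subtracting a multiple of $\I$ from $H$ leaves $\ad$ unchanged and reduces the
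norm of $H$ to $d/2$, where $d=\log\kappa$. Hence
\begin{equation}\label{ad}
\|\ad(B)\|\leq d\,\|B\| .
\end{equation}
We have $L_s=\sinh(s\ad)\circ\ad$, which for $s\geq0$ is a power series in $\ad$
with non-negative coefficients. By (\ref{Fscore}) and (\ref{ad}),
$\spr L_s(\Xi)\leq2d\sinh(sd)$. Both integrals in Lemma~\ref{rev} are thus at
most $2(\cosh d-1)=\theta$. $\Box$

\medskip

For instance, a mechanism with $\kappa=1.1$ is reversed by a distortion of less
than $1\%$.

To match Theorem~\ref{trace}(b), we must not lose any constant factor in
bounding $L_s$. We would like $L_s$ to multiply all off-diagonal entries by
nearly the same number, which requires $w_{ij}\propto1/(h_i-h_j)$. With such
weights, (\ref{weights}) becomes Stieltjes' electrostatic equation for the zeros
of a Hermite polynomial \cite[\S6.7]{Szego}. This determines the example.

\begin{Theorem}[mechanisms for which traces are nearly optimal]\label{herm}${}$\\
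Fix $d>0$. Let $\zeta_1,\dots,\zeta_n$ be the zeros of the Hermite polynomial
$\mathrm{He}_n$, orthogonal for the weight $e^{-x^2/2}$, and let $A_n=e^H$ with
$h_i=d\,\zeta_i/(4\sqrt n)$. Then $\kappa=e^d$ and
\[
\varphi=\sum_{k\geq0}\frac{(d/2)^{2k}}{k!\,(k+1)!}\ \leq\ K^*\ \leq\ e^{\theta/8}.
\]
The logarithms of both bounds are $d^2/8+O(d^4)$ as $d\to0$. For every
$K>e^{\theta/8}$, there are forward and backward models with distortions of size
$K$ whose distributions of $(C',A')$ have total variation distance tending to
zero.
\end{Theorem}

\noindent
Proof: The $\zeta_i$ are symmetric about zero. By the three-term recurrence,
they are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal
and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$. Hence $|\zeta_i|\leq2\sqrt n$,
and (\ref{ad}) holds. Counting closed walks of length $2k$ gives the classical
limit
\[
\frac1n\sum_i\Big(\frac{\zeta_i}{\sqrt n}\Big)^{2k}\to
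\binom{2k}{k}\int_0^1x^k\,dx=\frac{(2k)!}{k!\,(k+1)!}.
\]
These are the moments of the semicircle law on $[-2,2]$. Thus
$\kappa(A_n)\to e^d$, and $\varphi(A_n)=\frac1n\sum_i\cosh(2h_i)$ converges to
the stated series. Theorem~\ref{trace}(b) gives $K^*\geq\varphi$.

Evaluating $\mathrm{He}_n''-x\,\mathrm{He}_n'+n\,\mathrm{He}_n=0$ at $\zeta_i$
gives $\sum_{j\neq i}2/(\zeta_i-\zeta_j)=\zeta_i$. Therefore
\[
w_{ij}=\frac{d^2}{8(h_i-h_j)}\quad(i\neq j),\qquad w_{ii}=0
\]
satisfies (\ref{weights}). Apply Lemma~\ref{rev} with these weights and the
prior $\mu_n$. Let $\diag\Xi$ be the diagonal part of $\Xi$. Since
$\sinh(sx)/x=\int_0^s\cosh(rx)\,dr$, we have
\[
L_s(\Xi)=\frac{d^2}{8}\int_0^s\big(\cosh(r\ad)(\Xi)-\diag\Xi\big)\,dr .
\]
For $0\leq s\leq1$, (\ref{Fscore}) and (\ref{ad}) imply
\[
\spr L_s(\Xi)\leq\frac d4\sinh(sd)+\frac{d^2}8\spr(\diag\Xi).
\]
Integrating, we obtain
\begin{equation}\label{hbound}
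\max\{\log\kappa(P),\log\kappa(Q)\}\leq
\frac\theta8+\frac{d^2}8\int_0^1\spr\big(\diag\Xi(C_t)\big)\,dt .
\end{equation}
For each $t$ we have $C_t\sim\mu_n$. Hence $\Xi(C_t)$ has a rotation invariant
distribution and norm at most $1$. Given its eigenvalues, each diagonal entry is
distributed as a $2$-Lipschitz function of a Haar rotation, and all these
entries have the same mean. Lemma~\ref{conc}(i) and a union bound give
\[
\Exp\spr\big(\diag\Xi(C_t)\big)=O\big(\sqrt{\log n/n}\big),
\]
uniformly in $t$. So the integral in (\ref{hbound}) tends to zero in
probability.

If $K>e^{\theta/8}$, the event $\max\{\kappa(P),\kappa(Q)\}\leq K$ thus has
probability tending to one. It is determined by $C_0$, and equally by $C_1$. Use
the distortions of Lemma~\ref{rev} on this event and no distortion otherwise.
The two models then produce the same $(C',A')$ with probability tending to one.
$\Box$

\begin{Corollary}[no higher power is possible]\label{opt}${}$\\
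Let $\epsilon>0$. For every $\varphi>1$ that is sufficiently close to $1$ or
sufficiently large, some sequence of mechanisms with $\varphi(A_n)\to\varphi$
has $\varphi\leq K^*<\varphi^{1+\epsilon}$.
\end{Corollary}

\noindent
Proof: Near $1$, use Theorem~\ref{herm}, in which $\varphi$ increases
continuously from $1$ with $d$. For large $\varphi$, let $\lfloor n/2\rfloor$
singular values be $\kappa$ and the others $1$. Then
$\varphi=(\kappa+1/\kappa)/2$, and Theorem~\ref{all} gives
$K^*\leq\kappa<2\varphi$. $\Box$

\section{Inference algorithm and examples}
\label{Alg}

If $A$ stretches only $o(n)$ directions, then $\varphi=1$ and
Theorem~\ref{trace} guarantees nothing. One might suspect that
Theorem~\ref{all} is wasteful for such mechanisms. Alg.~\ref{alg} shows that it
is not. The algorithm replaces traces by extreme stretching factors on two
random subspaces. It relies on the fact, also used in \cite{ZJZ}, that samples
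of the cause span a uniformly distributed subspace.

\begin{algorithm}[t]
\caption{Causal direction from extreme stretching factors}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $C'$ and $A'$. Put $k:=\lfloor n/8\rfloor$.
\STATE Let $V'$ be the span of $k$ independent draws from $N(0,C')$.
\STATE Let $W'$ be the span of $k$ independent draws from $N(0,C'^{-1})$.
\STATE Compute the maximum $a'_+$ and minimum $a'_-$ of $\|A'v\|^2/\|v\|^2$ on $V'$.
\STATE Compute the maximum $b'_+$ and minimum $b'_-$ of $\|A'^{-T}w\|^2/\|w\|^2$ on $W'$.
\STATE Put $\Pi:=a'_+a'_-b'_+b'_-$.
\STATE Return $X\to Y$ if $\Pi>1$, return $Y\to X$ if $\Pi<1$, and abstain otherwise.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}[second order is attainable for every mechanism]\label{sub}${}$\\
Alg.~\ref{alg} tolerates every $K<\sqrt{1+\theta/640}$.
\end{Theorem}

\noindent
Proof: The maps $A'$ and $A'^{-T}$ turn the draws of the algorithm into draws
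from $N(0,C_{Y'Y'})$ and $N(0,C_{Y'Y'}^{-1})$. Exchanging $X$ and $Y$ therefore
replaces $\Pi$ by $1/\Pi$ in distribution, and it suffices to treat the forward
model. Rescaling $A$ does not change $\Pi$. We may thus assume that the
eigenvalues $m_1\leq\dots\leq m_n$ of $M:=A^TA$ satisfy
$m_{\lfloor n/2\rfloor}=1$. Then $\|M\|$ and $\|M^{-1}\|$ are bounded. We use
coordinates in which $M$ is diagonal.

\emph{Removing the distortion.} Put $V=S^{-1}V'$ and $W=S^TW'$. Given
$(C_{XX},S,T)$, these subspaces are spanned by independent draws from
$N(0,C_{XX})$ and $N(0,C_{XX}^{-1})$. Since the prior is invariant, each of $V$
and $W$ is a uniformly distributed $k$-dimensional subspace, whatever the
distortion.

Let $a_\pm(V)$ and $b_\pm(V)$ denote the extreme values of $\langle v,Mv\rangle$
and $\langle v,M^{-1}v\rangle$ over unit vectors of $V$. Substituting $Sv$ and
$S^{-T}w$ into the quotients of the algorithm gives
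\[
a'_\pm\geq\frac{a_\pm(V)}{\|T^{-1}\|^2\|S\|^2},\qquad
b'_\pm\geq\frac{b_\pm(W)}{\|T\|^2\|S^{-1}\|^2}.
\]
For a fixed subspace $V_0$, the functions $U\mapsto b_\pm(UV_0)$ are
$2\|M^{-1}\|$-Lipschitz. By Lemma~\ref{conc}(i), $b_\pm(V)$ and $b_\pm(W)$
concentrate around the same mean. Writing $a_\pm=a_\pm(V)$ and $b_\pm=b_\pm(V)$,
we conclude that
\begin{equation}\label{Pi}
K^4\,\Pi\geq a_+a_-b_+b_--o_P(1).
\end{equation}
This estimate and the following ones are uniform over priors and distortions.

\emph{Every vector of $V$ meets both halves of the spectrum.} Represent $V$ as
the column space of an $n\times k$ standard Gaussian matrix. Split this matrix
after row $\lfloor n/2\rfloor$. By Lemma~\ref{conc}(ii), the squared singular
values of both blocks lie between $(1/8-o_P(1))n$ and $(9/8+o_P(1))n$. Fix
$0<q<1/10$. With probability tending to one, every unit vector $v\in V$ then
satisfies
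\[
\sum_{i\leq n/2}v_i^2\geq q\qquad\text{and}\qquad\sum_{i>n/2}v_i^2\geq q .
\]
Let $\psi(z)=z+1/z-2$. This function is non-negative, satisfies
$\psi(z)=\psi(1/z)$, and increases for $z\geq1$. For any $z>0$, we have
$\psi(m_i/z)\geq\psi(z)$ on one of the two halves: on the lower half if $z\geq1$
and on the upper half if $z\leq1$. Hence
\[
\frac{\langle v,Mv\rangle}{z}+z\langle v,M^{-1}v\rangle-2
=\sum_iv_i^2\,\psi(m_i/z)\geq q\,\psi(z).
\]
Take $z=a_+$ and a vector attaining $b_-$. The first term is at most $1$, so
$a_+b_-\geq1+q\psi(a_+)$. Taking $z=1/b_+$ and a vector attaining $a_-$ gives
$a_-b_+\geq1+q\psi(b_+)$. Since $1+q\psi(z)=(1-2q)+qz+q/z$, the Cauchy--Schwarz
inequality yields
\begin{equation}\label{prod}
a_+a_-b_+b_-\geq\Big(1+q\,\psi\big(\sqrt{a_+b_+}\big)\Big)^2 .
\end{equation}

\emph{The extreme eigenvalues are visible in $V$.} The normalized projection of
$e_n$ onto $V$ has the form $\sqrt u\,e_n+\sqrt{1-u}\,\xi$. Here $u$ is the
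squared length of the projection, which tends to $1/8$ in probability, and $\xi$
is uniform on the unit sphere of $e_n^\perp$. Testing $M$ on this vector, and
$M^{-1}$ on the corresponding vector for $e_1$, gives
\[
a_+\geq\tfrac18m_n+\tfrac78\tau(M)-o_P(1),\qquad
b_+\geq\tfrac18m_1^{-1}+\tfrac78\tau(M^{-1})-o_P(1).
\]
By Cauchy--Schwarz and $\tau(M)\tau(M^{-1})\geq1$,
\[
\sqrt{a_+b_+}\geq1+(\kappa-1)/8-o_P(1).
\]
Since $\psi(z)=(z-1)^2/z$, we have $\psi(1+(\kappa-1)/8)\geq\theta/64$. Now
(\ref{Pi}) and (\ref{prod}) give
\[
K^4\,\Pi\geq(1+q\theta/64)^2-o_P(1).
\]
If $K^2<1+\theta/640$, choose $q$ so close to $1/10$ that $K^2<1+q\theta/64$.
Then $\Pi>1$ with probability tending to one. $\Box$

\medskip

Theorems~\ref{trace}, \ref{all} and \ref{sub} together prove (\ref{main}).

\begin{Corollary}[the condition number determines the tolerance]${}$\\
For every sequence of mechanisms as above,
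\[
\tfrac1{1280}\log(1+\theta)\leq\log K^*\leq2\log(1+\theta).
\]
\end{Corollary}

\noindent
Proof: The first inequality follows from Theorem~\ref{sub} and concavity of the
logarithm. For $\theta\leq1$ we have $e^\theta\leq1+2\theta$, and for
$\theta\geq1$ we have $\kappa\leq\theta+2\leq1+2\theta$. So Theorem~\ref{all}
gives $K^*\leq1+2\theta\leq(1+\theta)^2$. $\Box$

\medskip

The constant $640$ has not been optimized, and the algorithm can do much better.
If $A$ stretches one direction by $\kappa$ and fixes its orthogonal complement,
then $a_-=b_+=1$, $a_+\to(7+\kappa^2)/8$ and $b_-\to(7+\kappa^{-2})/8$. By
(\ref{Pi}), the algorithm tolerates every $K$ with
$K^4<1+\frac7{64}(\kappa-1/\kappa)^2$. The following table evaluates the proved
bounds on $K$ for three mechanisms with $\kappa=2$.

\begin{center}
\begin{tabular}{lccc}
\hline
singular values & Trace Method & attained & impossible\\
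 & fails beyond & here & beyond\\
\hline
as in Theorem~\ref{herm} & 1.030 & 1.061 & 1.065\\
half equal to $2$, half equal to $1$ & 1.118 & 1.250 & 1.649\\
one equal to $2$, the others equal to $1$ & 1 & 1.056 & 1.649\\
\hline
\end{tabular}
\end{center}

The positive results do not require exact covariances. Any $N\geq n$
observations almost surely determine $A'$. The empirical second moment matrix of
the undistorted cause is positive definite and again has an invariant
distribution. Since the proofs allow any dependence between this matrix and
$(S,T)$, they apply to the empirical matrices without change. Thus $n$
observations suffice for the tolerances above, while the impossibility results
hold for any number of observations.

\section{Outlook: generalizations of the construction}
\label{Gen}

Theorems~\ref{all} and \ref{herm} use the prior $\mu_n$, whose draws are badly
conditioned for large $n$. The obstruction does not depend on this. The prior
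enters only through the size of its score.

\begin{Theorem}[other priors]\label{priors}${}$\\
Consider invariant priors with smooth positive densities whose scores satisfy
$\|\Xi(C)-c\,\I\|\leq\rho+r_n(C)$, where $c$ and $\rho$ are constants,
$r_n\geq0$ and $\Exp\,r_n\to0$. Normalize $|\det A_n|=1$. Even if the cause is
known to have this prior, no rule tolerates any $K>e^{\rho\theta}$. For the
mechanisms of Theorem~\ref{herm}, no rule tolerates any $K>e^{\rho\theta/8}$.
\end{Theorem}

\noindent
Proof: Since $L_s(\I)=0$, we may replace $\Xi$ by $\Xi-c\,\I$ in the bounds of
Lemma~\ref{rev}. In the proofs of Theorems~\ref{all} and \ref{herm}, the bound
$\|\Xi\|\leq1$ is then replaced by $\rho+r_n(C_t)$. This multiplies the main
terms by $\rho$ and adds at most a constant times $\int_0^1r_n(C_t)\,dt$. Every
$C_t$ is distributed according to the prior, so this integral has expectation
$\Exp\,r_n\to0$. The integral in (\ref{hbound}) has expectation
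$O((\rho+\Exp\,r_n)\sqrt{\log n/n})$. The last paragraph of the proof of
Theorem~\ref{herm} now applies in both cases. $\Box$

\medskip

Two cases are of particular interest. First, take $\mu_\nu$ with
$\nu=\lceil(1+\eta)n\rceil$ and $\eta>0$. By (\ref{Fscore}) we may take
$\rho=1+\eta$. By Lemma~\ref{conc}(ii), the condition number of the covariance
is bounded by a constant depending only on $\eta$, with probability tending to
one. Corollary~\ref{opt} therefore remains true when the covariance of the cause
must have a condition number bounded by a suitable constant that depends only on
$\epsilon$.

Second, the simulations in \cite{JHS} draw the covariance as $C=BB^T$ with a
square standard Gaussian matrix $B$. Here
$p(C)\propto(\det C)^{n/2}e^{-\tr C/2}$ and $\Xi(C)=C/n-\I$. By
Lemma~\ref{conc}(ii), Theorem~\ref{priors} applies with $c=1$ and $\rho=2$.
Under this prior, every mechanism is reversed by distortions of any size above
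$e^{2\theta}$.

\section{Discussion}

High dimension suppresses the random fluctuations of the trace condition, but it
gives no protection against a small systematic dependence between cause and
mechanism. For a mechanism of anisotropy $\delta=\kappa-1\leq1$, a distortion of
order $\delta^2$ is both sufficient and necessary to erase the causal direction.
The dependence is essential here: a distortion of the effect that is independent
of the covariance merely gives another independent mechanism. In applications,
preprocessing that is fitted to the data therefore deserves particular care.
Comparing $\tau(C)\tau(C^{-1})$ for the two variables costs no more than the
Trace Method and squares its tolerance.

Three questions remain open. We have shown that the guarantee $K<\varphi$ has
the optimal exponent as $\varphi\to1$ and as $\varphi\to\infty$, but not that
$K^*=\varphi$ holds exactly for some mechanism at each intermediate $\varphi$.
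For a general mechanism we know $\log K^*$ only up to constant factors. Finally,
our impossibility results apply to every model class that contains the
deterministic relations, but they do not determine the tolerance at a fixed
positive noise level.

\end{document}
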